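# Gap-Weighted Policy Design: Minimax Online Learning for Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB), a planner shares a budget of pulls among $N$ Markov decision processes with $S$ states each. For learning unknown transitions from the first $H$ steps of each of $T$ discounted episodes, Wang, Xu, Taneja, and Tambe proved a Lagrangian regret bound of $O(\epsilon^{-1}SNH\sqrt{T\log T})$, where $\epsilon$ is an ergodicity constant. Under the same assumption, we give an algorithm, *GapDesign*, with regret $\tilde O(N\sqrt{T/(\epsilon H)})$ for a fixed discount factor, plus a term independent of $T$. This saves a factor of $SH^{3/2}/\sqrt\epsilon$, up to logarithms, and shows that longer observation lowers regret. The algorithm needs neither $\epsilon$ nor the optimal penalty. We also determine the joint dependence on $S$, $H$, $\epsilon$, and the discount factor. A lower bound matches our rate for every $H$, up to logarithms, when the budget is proportional to $N$ and the other parameters satisfy explicit size conditions.

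## 1 Introduction

Restless multi-armed bandits (Whittle 1988) describe the repeated allocation of $K$ interventions among $N$ arms whose states keep changing whether or not they are served. Exact planning is intractable, so the usual approach replaces the budget by a penalty $\lambda$ per pull. The problem then separates across arms.

When transitions are unknown, both the policies and the penalty must be learned. Wang et al. (2023) posed an episodic version of this problem: a policy is scored over an infinite discounted horizon, but only $H$ steps are observed. They assume that from step $H$ onward every state has probability at least $\epsilon$. Their algorithm, UCWhittle, has regret

$$O\big(\epsilon^{-1}SNH\sqrt{T\log T}\big) \tag{1}$$

for a fixed discount factor $\gamma$. We ask for the best possible regret in this model.

**Main contributions.** Let $L=1/(1-\gamma)$ and $W=1+\sqrt{H(H-S)_+/S}$, and define

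$$\rho=\rho_{\rm hid}+\rho_{\rm obs},\qquad \rho_{\rm hid}=\gamma^H\sqrt{\frac{L^3}{\epsilon W}},\qquad \rho_{\rm obs}=\min\Big\{L\sqrt S,\ \sqrt{\frac{L^3}{\epsilon H}}\Big\}.$$

The two terms come from the hidden and the observed part of an episode. We prove a regret bound with leading term $\tilde O(N\rho\sqrt T)$, for a known penalty (Theorem 6.4) and for the unknown optimal penalty (Theorem 6.6). We also prove a lower bound of $\tilde\Omega(K\rho\sqrt T)$ (Theorem 7.1).

Since $\rho\le 2L^2/\sqrt{\epsilon H}$, the upper bound improves (1) in $S$, $H$, and $\epsilon$. It also replaces $\log T$ by $\log\log T$. With $\Gamma=2SHL/\epsilon$, the main regimes are as follows.

| Observation horizon | Order of $\rho$ |
|---|---|
| $H\le\min\{S,L\}$ | $\sqrt{L^3/\epsilon}$ |
| $2S\le H\le L$ | $S^{1/4}\sqrt{L^3/(\epsilon H)}$ |
| $L\log\Gamma\le H\le L/(S\epsilon)$ | $L\sqrt S$ |
| $H\ge\max\{L\log\Gamma,\ L/(S\epsilon)\}$ | $\sqrt{L^3/(\epsilon H)}$ |

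## 2 Background

**Offline planning for RMABs.** Optimal planning is PSPACE-hard (Papadimitriou and Tsitsiklis 1999). For indexable arms, the Whittle index threshold policy maximizes the Lagrangian. We compare directly with the Lagrangian maximizer, so indexability is not needed.

**Online learning for RMABs.** The closest result is (1), which is the best bound we know for this model. Shisher et al. (2025) extend UCWhittle to drifting transitions in fully observed episodes, with a $T^{2/3}$ rate. Jung and Tewari (2019) and Akbarzadeh and Mahajan (2022) prove Bayesian $\sqrt T$ bounds for other models and benchmarks.

**Online reinforcement learning.** Minimax tabular methods (Azar, Osband, and Munos 2017) can be applied to each arm when the penalty is known and the steps that matter are observed. Their bounds scale with $\sqrt S$ and do not benefit from ergodicity. We use the total variance argument of Lattimore and Hutter (2012) and Azar, Munos, and Kappen (2013). One of our hard instances adapts the tree of Domingues et al. (2021).

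**Exploration by design.** Sampling inversely to estimated gaps goes back to Abe and Long (1999), and our induction over epochs follows Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Designs over policies appear in Foster et al. (2021) and Wagenmaker and Jamieson (2022). Our penalty rule is related to the center-point device of Agarwal et al. (2011). The scale $W$ appears in the hitting-time bounds of Norris, Peres, and Zhai (2017) for reversible chains. We borrow their use of loop erasure and of pure-birth chains.

## 3 Restless Bandits and Lagrangian Relaxation

Each arm has a state space $\mathcal S$ of size $S\ge2$, actions $\{0,1\}$, a known reward $R(s,a)\in[0,1]$, a fixed initial state, and its own transition kernel $P$. The budget is $K\ge1$. For $\lambda\ge0$, let

$$U_\pi(\lambda)=\mathbb E^\pi\sum_{h\ge1}\gamma^{h-1}\Big[\sum_iR(s_{h,i},a_{h,i})-\lambda\Big(\sum_ia_{h,i}-K\Big)\Big],\qquad g(\lambda)=\max_\pi U_\pi(\lambda).$$

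Fix a minimizer $\lambda^\star$ of the convex function $g$. Never pulling is optimal when $\lambda\ge L$, so $\lambda^\star\le L$. All penalties below lie in $[0,L]$.

For one arm, a *policy* is a map $\pi:\mathcal S\to\{0,1\}$. For a pair $x=(s,a)$, define the discounted and observed occupancies

$$\mu^\pi(x)=\sum_{h\ge1}\gamma^{h-1}\Pr{}^\pi(x_h=x),\qquad \nu^\pi(x)=\sum_{h\le H}\Pr{}^\pi(x_h=x).$$

We write $\mu^\pi_s$ when the chain starts at $s$. A *design* $p$ is a distribution over policies, and $\mu^p,\nu^p$ are the corresponding averages.

Let $V^\pi_\lambda$ and $V^\star_\lambda\in[0,L]$ be the value and optimal value for the reward $R-\lambda a$. The *gap* of a pair is

$$\Delta_\lambda(x)=V^\star_\lambda(s)-R(x)+\lambda a-\gamma P_xV^\star_\lambda\in[0,2L].$$

The value lost by $\pi$ is $\langle\mu^\pi,\Delta_\lambda\rangle$. For a *product policy*, consisting of one policy per arm, inner products are summed over arms. Thus $g(\lambda)-U_\pi(\lambda)=\langle\mu^\pi,\Delta_\lambda\rangle$.

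## 4 Problem Statement: Online Learning in RMABs

In episode $t$, the learner chooses $\pi^{(t)}$ and sees the first $H$ transitions of every arm. The assumption and the regret are those of Wang et al. (2023).

**Assumption 4.1 (Ergodicity).** For every arm, policy $\pi$, state $s$, and $h\ge H$, the chain started at the initial state satisfies $\Pr^\pi(s_h=s)\ge\epsilon$.

**Definition 4.2 (Lagrangian regret).** $\mathrm{Reg}_\lambda(T)=\sum_{t\le T}\big(g(\lambda)-U_{\pi^{(t)}}(\lambda)\big)$.

The assumption forces $\epsilon\le1/S$ and $H\ge2$.

## 5 GapDesign: Gap-Weighted Policy Design

The algorithm works in epochs of doubling length. It keeps estimated gaps $d$ and a target accuracy $\alpha$, and treats $c=d/\alpha$ as the cost of exploration. Write $c_\pi=\langle\mu^\pi,c\rangle$ and $c_p=\langle\mu^p,c\rangle$. Let $\pi_0$ be a *default* policy that takes a zero-cost action in every state.

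To *run* designs, each arm draws a fresh policy from its design at the start of each episode. Every executed policy is therefore a deterministic stationary product policy.

### 5.1 Estimates of Transition Probabilities

The *pilot design* draws a uniform pair $x=(s,a)$. With probability $1/(1+Lc(x))$, it uses $\pi_0$ modified to take $a$ at $s$. Otherwise it uses $\pi_0$. Its cost is at most $1$. Under Assumption 4.1, its observed occupancy at $x$ is at least

$$\phi(x)=\frac{\epsilon}{2S(1+Lc(x))}.$$

If a pair has been seen $n$ times in the current epoch, we estimate its transition law from the first $2^{\lfloor\log_2n\rfloor}$ observations.

### 5.2 Design Objective

Call $f:\mathcal S\to[0,1]$ *admissible* for $\pi$ if $\langle\mu^\pi_s,f\rangle\le1$ for every $s$. Such functions stand in for the unknown one-step variances. With $\nu_0=\Gamma^{-2}$, define

$$\mathcal E(\pi,p)=\max_{f\text{ admissible}}\Big\langle\mu^\pi,\sqrt{f/(\nu^p+\nu_0)}\Big\rangle.$$

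This measures the error in evaluating $\pi$ from data collected by $p$. It is convex in $p$.

### 5.3 GapDesign Algorithm

Let $J=\lceil3\log_2\Gamma\rceil$. The absolute constants $C_0,C_1,C_2$ are chosen sufficiently large, in that order. Tildes and hats mark quantities computed from the estimates $\tilde P$ and $\hat P$.

**Algorithm 1.** Given a guess for $\epsilon$ and a confidence level $\delta\in(0,1)$, set $d=0$ and $m_0=\lceil\Gamma^{C_2}\log(2N/\delta)\rceil$. For $\ell=0,1,\dots$:

1. Set $m=2^\ell m_0$, $\ \iota=\log(N\Gamma\log(2m)/\delta)$, $\ \alpha=C_1J^2\rho\sqrt{\iota/m}$, and $c=d/\alpha$.
2. Run the pilot designs for $m$ episodes. **Test 1:** every pair of every arm was seen at least $m\phi(x)/4$ times. Form $\tilde P$.
3. For each arm, choose $p$ to minimize $\max_\pi\tilde{\mathcal E}(\pi,p)/(1+\tilde c_\pi)$ subject to $\tilde c_p\le3$. **Test 2:** each minimum is at most $C_0J^2\rho/L$.
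4. Run these designs for $m$ episodes. Form $\hat P$ from all $2m$ episodes.
5. If the penalty is given, let $\lambda'$ equal it. Otherwise let $\lambda'$ be the midpoint of
$$\hat I=\{\lambda\in[0,L]:\hat g(\lambda)\le\min\hat g+N\alpha/2\}.$$
6. Set $d=\hat\Delta_{\lambda'}$.

GapDesign starts Algorithm 1 with the guess $1/2$. Whenever a test fails, it halves the guess and restarts.

## 6 Regret Analysis

Section 6.1 treats a given penalty, and Section 6.2 treats $\lambda^\star$. The symbol $\lesssim$ hides absolute constants. Appendix B contains the full proofs.

### 6.1 Regret Bound with Known Penalty

The assumption concerns steps from $H$ onward, but it also forces earlier visits.

**Lemma 6.1 (Observed visits).** Under Assumption 4.1, let $\underline\nu=\min_{\pi,s}\nu^\pi(s,\pi(s))$. Then $\underline\nu\gtrsim\epsilon W/\log^{3/2}(2/\epsilon)$.

The next result is the source of the rate $\rho$.

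**Theorem 6.2 (Existence of a design).** Suppose Assumption 4.1 holds, and let $c\ge0$ have a zero-cost action in every state. There is a design $p$ with $c_p\le1$ such that, for every policy $\pi$,

$$L\,\mathcal E(\pi,p)\lesssim J^2\rho\,(1+c_\pi).$$

Let $g^\star=g(\lambda^\star)$ and $\beta_\ell=N\alpha_\ell$. Define the deterministic interval

$$I_\ell=\{\lambda\in[0,L]:g(\lambda)\le g^\star+\beta_\ell\}.$$

For a given penalty $\lambda$, we instead read $\lambda^\star$ as $\lambda$ and set $I_\ell=\{\lambda\}$.

**Lemma 6.3 (Per-epoch estimation).** Let $\kappa=10^{-6}$. With probability at least $1-\delta$, the following hold in every epoch of every run.

(a) If the guess is at most the true $\epsilon$, both tests pass.

(b) If both tests pass, then for every arm $c_p\le7$. Moreover, for every policy $\pi$, every function $F$ on pairs with values in $[0,2L]$, and each endpoint $\lambda$ of $I_\ell$,

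$$\Big(\sqrt{\langle\hat\mu^\pi,F\rangle}-\sqrt{\langle\mu^\pi,F\rangle}\Big)^2\le\kappa\big(\alpha+\langle\mu^\pi,d\rangle\big), \tag{2}$$

$$\big|\hat V^\pi_\lambda(s_1)-V^\pi_\lambda(s_1)\big|\le\kappa\big(\alpha+\langle\mu^\pi,d\rangle+\langle\mu^\pi,\Delta_\lambda\rangle\big). \tag{3}$$

**Theorem 6.4 (Regret bound with known penalty).** Under Assumption 4.1, for a given $\lambda\in[0,L]$, with probability at least $1-\delta$ GapDesign satisfies, for all $T$,

$$\mathrm{Reg}_\lambda(T)\lesssim N\rho\,(\log\Gamma)^{5/2}\sqrt{T\log\frac{N\Gamma\log(2T)}{\delta}}+N\Gamma^{C}\log\frac{2N}\delta, \tag{4}$$

where $C$ is an absolute constant.

*Proof sketch.* By induction using (2) and (3), estimated and true losses agree up to a constant factor and an additive $O(N\alpha)$. Each design has bounded cost, so each episode loses $O(N\alpha)$ in expectation.

### 6.2 Regret Bound with Unknown Optimal Penalty

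When $g$ is nearly flat, $\lambda^\star$ cannot be located accurately. Exploration that is free at one plausible penalty may then be expensive at another. The midpoint rule controls the loss at all plausible penalties together. For a product policy, define

$$z_\ell(\pi)=g^\star+2\beta_\ell-U_\pi(\text{midpoint of }I_\ell)\ \ge\ \beta_\ell.$$

**Lemma 6.5 (Midpoint penalty).** Suppose $|\hat U_\pi-U_\pi|\le10^{-4}z_\ell(\pi)$ at the endpoints of $I_\ell$ for every product policy $\pi$. Then every product policy satisfies

$$z_\ell(\pi)/3-3\beta_\ell\le\hat g(\lambda')-\hat U_\pi(\lambda')\le3z_\ell(\pi).$$

**Theorem 6.6 (Regret bound with optimal penalty).** Under Assumption 4.1, without knowing $\epsilon$ or $\lambda^\star$, GapDesign satisfies (4) for $\mathrm{Reg}_{\lambda^\star}(T)$, for all $T$, with probability at least $1-\delta$.

### 6.3 A Polynomial-Time Variant

Step 5 requires three linear programs. Step 3 separates across arms but ranges over $2^S$ policies. It can be replaced by an explicit rule.

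For $j\ge1$, let $\pi_j$ take the non-default action in exactly those states where that action has $Lc\le2^j$. The *threshold design* gives $\pi_j$ weight $1/((J+1)(1+2^j))$ for $0\le j\le J$, and gives the remaining weight to $\pi_0$.

**Corollary 6.7.** Given $\epsilon$, run Algorithm 1 with the threshold design in place of Step 3 and $\rho_1=\sqrt{L^3/(\epsilon W)}$ in place of $\rho$. This takes polynomial time, and Theorems 6.4 and 6.6 hold with $\rho_1$ in place of $\rho$.

When $L\ge2$ and $H\le L$, we have $\rho_1\le4\rho$, so nothing is lost in the rate.

## 7 Lower Bounds

The lower bounds allow joint, randomized, history-dependent policies, and a learner that knows $\epsilon$ and $\lambda^\star$.

**Theorem 7.1.** Let $1\le K\le N/2$, $\ T\ge SL/\epsilon$, and $\Lambda=\lceil3\log_2(1/\epsilon)\rceil$. In each case below, every learner incurs the stated regret on some instance that satisfies Assumption 4.1 and has unique optimal penalty $\lambda^\star=1/2$.

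(i) If $S\ge5$, $\ H\ge L\ge\log_2S$, and $8\epsilon S\log_2S\le1$, then
$$\mathbb E\,\mathrm{Reg}_{\lambda^\star}(T)\gtrsim K\rho_{\rm obs}\sqrt{T/\log S}.$$

(ii) If $\min\{S,L\}\ge C\Lambda^6$ and $C\epsilon SL\Lambda\le1$ for a sufficiently large absolute constant $C$, then for every $H\ge2$,
$$\mathbb E\,\mathrm{Reg}_{\lambda^\star}(T)\gtrsim K\rho\sqrt T/\Lambda.$$

*Proof sketch.* For $\rho_{\rm obs}$, we hide a favorable leaf in a tree. For $\rho_{\rm hid}$, we delay the only consequential decision until about step $H$, using a chain whose completion time fluctuates by order $W$.

Take $\delta=1/T$ in Theorem 6.6. Under the conditions of (ii), with $K$ proportional to $N$ and $T$ sufficiently large, the minimax expected regret is then $\tilde\Theta(N\rho\sqrt T)$.

## 8 Conclusion

For episodic restless bandits with truncated observations, we replace the factor $SH/\epsilon$ in the known regret bound by $1/\sqrt{\epsilon H}$ at fixed discount, up to logarithms. The finer rate $\rho$ separates the cost of hidden steps from that of observed steps, and both terms are necessary.

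## Appendix A: Limitations

As in the theorems of Wang et al. (2023), regret is measured in the Lagrangian, and the analyzed policies may exceed $K$ pulls in a step. The additive term in (4) is a polynomial whose degree we have not optimized, so the gain over (1) applies once the leading term dominates. Optimality is established only under the conditions of Theorem 7.1. In particular, the dependence on $K$ when $K=o(N)$ is not settled here. We do not obtain the full rate $\rho$ in time polynomial in $S$.

## Appendix B: Full Proofs

### B.1 Observed Visits

*Proof of Lemma 6.1.* Fix $\pi$ and $s$, and write $\nu=\nu^\pi(s,\pi(s))$. Put $u=\log(2/\epsilon)\ge1$ and $w=\lfloor\eta W/\sqrt u\rfloor$, for a small absolute constant $\eta$. If $w=0$, the bound $\nu\ge\epsilon$ suffices. Otherwise $t_0=H-S\ge1$, and

$$w\sqrt u\le3\eta\max\{\sqrt{t_0},\,t_0/\sqrt S\},\qquad w\le t_0/2. \tag{5}$$

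Let $\tau$ be the first time at $s$. Let $G$ be the expected number of visits to $s$ in $w$ steps starting there. By the Markov property,

$$\epsilon w\le G\Pr(\tau\le H+w),\qquad \nu\ge G\Pr(\tau\le H-w).$$

Also $\Pr(\tau\le H+w)\ge\epsilon$. So $\nu\gtrsim\epsilon w/u$ follows once we show

$$\Pr(\tau\le H+w)\le Cu\Pr(\tau\le H-w)+\epsilon/2. \tag{6}$$

This is trivial if $s$ is the initial state, so assume it is not.

**A compound Poisson representation.** Condition on $\tau<\infty$ and on the loop erasure $(y_1,\dots,y_k,s)$ of the path, where $k<S$. Let $Q_j$ be the transition matrix restricted to the complement of $\{s,y_1,\dots,y_{j-1}\}$. The path splits uniquely into its $k$ retained steps and loops at each $y_j$ within that complement. Hence the generating function of $Z=\tau-k-1$ is proportional to

$$\prod_{j=1}^k(I-\zeta Q_j)^{-1}(y_j,y_j)=\frac{\det(I-\zeta Q_{k+1})}{\det(I-\zeta Q_1)}=\exp\sum_{r\ge1}\frac{a_r\zeta^r}{r},\qquad 0\le\zeta<1.$$

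Here $a_r=\operatorname{tr}Q_1^r-\operatorname{tr}Q_{k+1}^r\in[0,S]$, and the first equality is Cramer's rule (see Lawler and Limic 2010, Chapter 9). Letting $\zeta\uparrow1$ shows that $\sum a_r/r<\infty$. Thus $Z$ is compound Poisson, with jumps of size $r$ at rate $a_r/r$.

Set $b=2w$ and $t=H+w-k-1$, so that $t-b\ge t_0/2$. It suffices to prove

$$\Pr(Z\le t)\le Cu\Pr(Z\le t-b)+e^{-u}. \tag{7}$$

Let $n_y$ count the jumps of size at least $y$, and let $M_y=\mathbb En_y$. Given $n_y$, these jumps are i.i.d. and independent of the smaller ones. Deleting $r\le j$ of them gives

$$\Pr(Z\le t\mid n_y=j)\le\Pr(Z\le t-ry\mid n_y=j-r). \tag{8}$$

**Case 1: $M_y\ge32ur^2$ for some integer $1\le y\le b$, where $r=\lceil b/y\rceil$.** The Poisson lower tail gives $n_y\ge M_y-\sqrt{2uM_y}$ except with probability $e^{-u}$. Every $j$ in this range satisfies $j-r\ge M_y(1-1/(2r))$. Therefore

$$\frac{\Pr(n_y=j)}{\Pr(n_y=j-r)}\le\Big(1-\frac1{2r}\Big)^{-r}\le2.$$

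Summing (8) over these $j$ proves (7).

**Case 2: no such $y$ exists.** Then $M_b\le32u$, and $M_y\le128ub^2/y^2$ for $y\le b$. Let $Z'$ be the sum of the jumps smaller than $b$. Jumps in $[y,2y)$ contribute at most $\min\{Sy,256ub^2/y\}$ to its mean. Summing over dyadic $y$ gives

$$\mathbb EZ'\lesssim\min\{ub^2,\ b\sqrt{Su}\}.$$

By (5), $\mathbb EZ'\le t_0/4$ for small $\eta$. Markov's inequality and independence now give $\Pr(n_b=0)\le2\Pr(Z\le t-b)$.

For $j\ge1$, we have $\Pr(n_b=j)\le32u\Pr(n_b=j-1)$. With (8), this gives $\Pr(Z\le t,\ n_b\ge1)\le32u\Pr(Z\le t-b)$. This proves (7), and averaging over loop erasures proves (6). ∎

### B.2 Existence of a Design

*Proof of Theorem 6.2.* Given $k$ designs with costs $c_{p_j}\le b_j$, their *blend* gives $p_j$ weight $1/(k(1+b_j))$ and gives the rest to $\pi_0$. Its cost is at most $1$.

Recall the policies $\pi_j$ of Section 6.3. For $x=(s,a)$, let $j(x)$ be the least $j\ge0$ with $\pi_j(s)=a$. Then

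$$2^{j(x)}\le2(1+Lc(x)),\qquad \langle\mu^\pi,2^{j(\cdot)}\rangle\le2L(1+c_\pi). \tag{9}$$

We construct two designs. Throughout, $\pi$ is arbitrary and $f$ is admissible for $\pi$.

**First design.** Let $q$ maximize $\sum_x\log(\nu^q(x)+\nu_0)$ subject to $c_q\le1$, and put $\omega=\nu^q+\nu_0$. Playing $\pi$ with probability $1/(1+c_\pi)$, and $\pi_0$ otherwise, is feasible. First-order optimality therefore gives

$$\langle\nu^\pi,1/\omega\rangle\le2S(1+c_\pi). \tag{10}$$

Split $\mu^\pi=\mu^{\rm obs}+\mu^{\rm hid}$ into steps $h\le H$ and $h>H$. Then $\mu^{\rm obs}\le\nu^\pi$, and $\mu^{\rm hid}$ has mass $\gamma^HL$.

Let $B=\{x:4Sc(x)\omega(x)\le1\}$. Every $x\in B$ has $Lc(x)\le\Gamma^3$, so $j(x)\le J$. Let $\pi_j'$ follow $\pi_j$ where the resulting pair lies in $B$, and follow $\pi_0$ elsewhere. By (10),

$$c_{\pi_j'}\le\tfrac12(1+c_{\pi_j'})+\gamma^H2^j,\qquad\text{so}\qquad c_{\pi_j'}\le1+2\gamma^H2^j.$$

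Let $p$ blend $q,\pi_0',\dots,\pi_J'$. Use $\pi'_{j(x)}$ for $x\in B$, and use $q$ for $x\notin B$. This gives

$$\frac1{\nu^p(x)+\nu_0}\lesssim J\Big[\frac1{\underline\nu}+\Big(\frac{\gamma^HL}{\underline\nu}+S\Big)c(x)\Big]. \tag{11}$$

Also $\nu^p+\nu_0\gtrsim\omega/J$ everywhere. Admissibility gives $\langle\mu^{\rm obs},f\rangle\le1$ and $\langle\mu^{\rm hid},f\rangle\le\gamma^H$. Apply Cauchy–Schwarz to the two parts separately, using (10) for the first and (11) for the second:

$$\mathcal E(\pi,p)^2\lesssim J\big(S+\gamma^{2H}L/\underline\nu\big)(1+c_\pi). \tag{12}$$

If $H<JL$, then $S\le1/\epsilon\le JL/(\epsilon H)$. In that case (12) and Lemma 6.1 prove the theorem.

**Second design.** Assume $H\ge JL$, and put $\gamma'=1-J/H\ge\gamma$. Let $v^p$ denote the occupancy of a design at discount $\gamma'$. Since $He^{-J}\le\nu_0$,

$$\mu^p\le v^p\le\nu^p+\nu_0. \tag{13}$$

Fix $j\le J$, and let $Q$ be the transition matrix of $\pi_j$. For a nonnegative row vector $\xi$ on states, put $v_\xi=\xi(I-\gamma'Q)^{-1}$.

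*Step 1: a resolvent inequality.* The Cesàro limit of the state laws is a stationary distribution $\varpi$ of $Q$, and $\varpi\ge\epsilon$. For any positive vector $v$, set $r=v/\varpi$. Jensen's inequality and stationarity give the Donsker–Varadhan type bound

$$\sum_s\varpi(s)\frac{(vQ)(s)}{v(s)}=\sum_{s',s}\varpi(s')Q(s',s)\,e^{\log r(s')-\log r(s)}\ge1.$$

If $\xi>0$, the identity $\xi=v_\xi-\gamma'v_\xi Q$ then yields $\sum_s\varpi(s)\xi(s)/v_\xi(s)\le1-\gamma'$. By continuity, every $\xi\ge0$ satisfies

$$\langle\xi,1/(v_\xi+\nu_0)\rangle\le J/(\epsilon H). \tag{14}$$

*Step 2: choosing where to explore.* For $A\subseteq\mathcal S$ with first entrance time $\tau$, define

$$\xi_{\pi,A}(s)=\frac{\mathbb E^\pi[\gamma^{\tau-1};\ \tau<\infty,\ s_\tau=s]}{1+c_\pi}.$$

Let $\Xi$ be the convex hull of these vectors over all $\pi$ and $A$. The correspondence $\xi'\mapsto\arg\max_{\xi\in\Xi}\langle\xi,1/(v_{\xi'}+\nu_0)\rangle$ has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $\xi_j$. Put $\omega_j=v_{\xi_j}+\nu_0$. By (14), $\langle\xi,1/\omega_j\rangle\le J/(\epsilon H)$ for every $\xi\in\Xi$.

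Since $\nu_0\le\omega_j\le2H$, the states split into $O(J)$ sets of the form $A=\{y\le\omega_j<2y\}$. For each one, admissibility at the entrance time gives

$$\langle\mu^\pi,f1_A/\omega_j\rangle\le\frac{\mathbb E^\pi\gamma^{\tau-1}}y\le2(1+c_\pi)\langle\xi_{\pi,A},1/\omega_j\rangle.$$

Summing over the sets,

$$\langle\mu^\pi,f/\omega_j\rangle\lesssim J^2(1+c_\pi)/(\epsilon H). \tag{15}$$

*Step 3: realization by stationary policies.* We claim that each $\xi\in\Xi$ has a design $p$ with $c_p\le1+2^j$ and $v^p(s,\pi_j(s))\ge v_\xi(s)$ for all $s$. By linearity, it suffices to take $\xi=\xi_{\pi,A}$.

Consider the following history-dependent rule. Start with $\pi$ with probability $1/(1+c_\pi)$, and otherwise use $\pi_0$ forever. After each step under $\pi$, switch permanently to $\pi_0$ with probability $1-\gamma/\gamma'$. On reaching $A$ while still using $\pi$, switch permanently to $\pi_j$.

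Let $v$ be the $\gamma'$-occupancy of this rule. The part accumulated under $\pi$ is at most $\mu^\pi/(1+c_\pi)$, and the part under $\pi_j$ is $v_\xi$. Hence $\langle v,(c-2^j/L)_+\rangle\le1$.

In a finite discounted MDP, the occupancy of any policy is a convex combination of occupancies of deterministic stationary policies (Altman 1999, Chapter 3). So $v=v^p$ for a design $p$. By (13),

$$c_p\le2^j+\langle\mu^p,(c-2^j/L)_+\rangle\le2^j+1.$$

This proves the claim. Let $p_j$ be the design for $\xi_j$.

*Step 4: combining levels.* Let $p$ blend $p_0,\dots,p_J$. If $j(x)=j\le J$, then (13) gives $2^j(\nu^p(x)+\nu_0)\gtrsim\omega_j(s)/J$. If $j(x)>J$, then $2^{j(x)}\nu_0\ge H$. By Cauchy–Schwarz, (9), and (15) summed over $j$,

$$\Big\langle\mu^\pi,\sqrt{\frac f{\nu^p+\nu_0}}\Big\rangle^2\le\langle\mu^\pi,2^{j(\cdot)}\rangle\Big\langle\mu^\pi,\frac{f}{2^{j(\cdot)}(\nu^p+\nu_0)}\Big\rangle\lesssim\frac{J^4L}{\epsilon H}(1+c_\pi)^2.$$

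Use this design when $L/(\epsilon H)\le S$, and the first design otherwise. ∎

### B.3 Confidence Bound and Estimation

Within a run, the parameters $\Gamma,J,\rho,\phi$ are computed from the current guess. Let $\sigma_\lambda^2(x)=\gamma^2\operatorname{Var}_{P_x}(V^\star_\lambda)$.

**The good event.** For each epoch, arm, and pair, generate the successive next states in advance as an i.i.d. sequence. By Bernstein's inequality, each of the following bounds fails with conditional probability at most $e^{-10\iota}$.

- **(G1)** For each power of two $k\le2Hm$, the empirical law $\bar P_x$ of the first $k$ samples satisfies $|\sqrt{\bar P_x(s')}-\sqrt{P_x(s')}|\lesssim\sqrt{\iota/k}$. At each endpoint $\lambda$ of $I_\ell$, it also satisfies
$$\gamma|(\bar P_x-P_x)V^\star_\lambda|\lesssim\sigma_\lambda(x)\sqrt{\iota/k}+L\iota/k.$$
- **(G2)** In a half-epoch with design $p$, the pair $x$ is seen at least $m\nu^p(x)/2-CH\iota$ times.
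- **(G3)** The regret of a half-epoch is at most twice its conditional mean plus $CNL^2\iota$. Here we use that each episode's regret lies in $[0,2NL^2]$.

An epoch involves at most $N\Gamma^4\log(2m)$ such bounds. Summing over epochs gives failure probability at most $\delta/\Gamma$ per run. Summing over guesses gives at most $\delta$. Assume from now on that all the bounds hold.

*Proof of Lemma 6.3.* Write $o(1)$ for any quantity at most $\Gamma^C(\iota/m)^{1/4}$, with $C$ independent of $C_2$. Since $\iota/m\le\Gamma^{1-C_2/2}$, such a quantity is below any prescribed fixed power of $1/\Gamma$ once $C_2$ is large.

We have $\rho\ge L/\sqrt H$, so $\alpha\ge\Gamma^{-1}\sqrt{\iota/m}$. Also $c\le2L/\alpha$ and $\langle\mu^\pi,1/\phi\rangle=(\Gamma/H)(1+c_\pi)$. Consequently,

$$\max_x\frac\iota{m\phi(x)}\le\Gamma^C\sqrt{\frac\iota m},\qquad \Big\langle\mu^\pi,\frac\iota{m\phi}\Big\rangle=o(1)\,\alpha(1+c_\pi). \tag{16}$$

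By (G2) and (16), Test 1 passes if the guess is at most the true $\epsilon$. Assume it passes.

**Change of occupancy.** Let $\bar P$ be $\tilde P$ or $\hat P$. Let $\mathsf h(x)=\|\sqrt{\bar P_x}-\sqrt{P_x}\|_2$ be the Hellinger distance. By (G1), $\mathsf h^2\lesssim S\iota/(m\phi)$.

Put $b_j^2=\mathbb E^\pi\mathsf h^2(x_j)$, under the true kernel. Consider hybrid chains that use $P$ for the first $j$ transitions and $\bar P$ afterward. Hybrids $j-1$ and $j$ are at Hellinger distance $b_j$. So the squared distance between the laws of $x_k$ under $P$ and $\bar P$ is at most

$$\Big(\sum_{j<k}b_j\Big)^2\le2\sum_{j<k}(k-j)^2b_j^2.$$

Sum with weights $\gamma^{k-1}$ and use joint convexity:

$$\big\|\sqrt{\bar\mu^\pi}-\sqrt{\mu^\pi}\big\|_2^2\le4L^3\langle\mu^\pi,\mathsf h^2\rangle.$$

For $0\le F\le2L$, the triangle inequality and (16) now give

$$\Big(\sqrt{\langle\bar\mu^\pi,F\rangle}-\sqrt{\langle\mu^\pi,F\rangle}\Big)^2=o(1)\,\alpha(1+c_\pi). \tag{17}$$

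This proves (2).

**The chosen design.** Take $F=d$ in (17). It follows that $1+\tilde c_\pi$ and $1+c_\pi$ agree within a factor of $2$. By averaging, the same holds for designs. In particular, the chosen design has $c_p\le7$.

By (16), $\max_x\|\tilde P_x-P_x\|_1=o(1)$. Coupling the chains shows that $\|\tilde\mu^\pi_s-\mu^\pi_s\|_1$ and $\|\tilde\nu^p-\nu^p\|_1$ are $o(1)$, uniformly. Hence, if $f$ is admissible in one model, $f/2$ is admissible in the other. Also $\tilde\nu^p+\nu_0$ and $\nu^p+\nu_0$ agree within a factor of $2$. Therefore

$$\tilde{\mathcal E}\le2\mathcal E+\Gamma^{-1},\qquad \mathcal E\le2\tilde{\mathcal E}+\Gamma^{-1}.$$

If the guess is at most the true $\epsilon$, the design of Theorem 6.2 is thus feasible in Step 3 and makes Test 2 pass for large $C_0$. This proves (a). Conversely, whenever Test 2 passes,

$$L\,\mathcal E(\pi,p)\lesssim J^2\rho(1+c_\pi)\quad\text{for all }\pi. \tag{18}$$

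**Total variance.** Fix an endpoint $\lambda$, and write $V,\Delta,\sigma$ for $V^\star_\lambda,\Delta_\lambda,\sigma_\lambda$. Put $r_s=\langle\mu^\pi_s,\Delta\rangle$ and $r=r_{s_1}$. Since $V(s)-\gamma P_xV\le1+\Delta(x)$,

$$\sigma^2(x)\le\gamma P_x(V^2)-V(s)^2+2L(1+\Delta(x)).$$

Telescoping gives $\langle\mu^\pi_s,\sigma^2\rangle\le2L(L+r_s)$.

Let $A=\{s:r_s\le L\}$. Applying this bound at the first entrance to $A$ shows that $f(s)=\sigma^2(s,\pi(s))1_A(s)/(4L^2)$ is admissible. Applying it at the first entrance time $\tau$ to $A^c$ gives

$$\langle\mu^\pi,\sigma^21_{A^c}\rangle\le4L\,\mathbb E^\pi[\gamma^{\tau-1}r_{s_\tau}]\le4Lr. \tag{19}$$

**Value error.** Put $e(x)=\gamma(\hat P_x-P_x)V$. Telescoping $V$ along each chain gives

$$\hat V^\pi_\lambda(s_1)-V^\pi_\lambda(s_1)=\langle\hat\mu^\pi,e\rangle-\langle\hat\mu^\pi-\mu^\pi,\Delta\rangle.$$

By (17) and the arithmetic–geometric mean inequality, the absolute value is at most

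$$2\langle\mu^\pi,|e|\rangle+\kappa r/2+o(1)\,\alpha(1+c_\pi). \tag{20}$$

Test 1, (G2), and (16) show that $\hat P_x$ uses $n(x)\gtrsim m(\phi(x)+\nu^p(x))$ samples. By (G1), $|e|\lesssim\sigma\sqrt{\iota/n}+L\iota/n$. The second term contributes $o(1)\alpha(1+c_\pi)$. We bound $\langle\mu^\pi,\sigma\sqrt{\iota/n}\rangle$ over three sets of pairs.

1. On pairs with state outside $A$, Cauchy–Schwarz, (16), and (19) give at most $\sqrt{r\cdot o(1)\alpha(1+c_\pi)}$.
2. On pairs with state in $A$ and $\phi\ge\nu_0$, the contribution is $\lesssim\sqrt{\iota/m}\,L\,\mathcal E(\pi,p)$.
3. On pairs with $\phi<\nu_0$, use $\sigma/\sqrt\phi\le L\sqrt{\nu_0}/\phi$. The contribution is $\lesssim\sqrt{\iota/m}\,(L/H)(1+c_\pi)$.

By (18), the last two are $\lesssim\alpha(1+c_\pi)/C_1$. Substitute these bounds into (20), and choose first $C_1$ and then $C_2$ large. This gives (3). ∎

### B.4 Midpoint Penalty

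*Proof of Lemma 6.5.* Drop the index $\ell$, and scale values so that $\beta=1$. Define

$$Z_\pi=g^\star+2-U_\pi,\qquad \hat Z_\pi=g^\star+2-\hat U_\pi,\qquad \psi=\min_\pi Z_\pi,\qquad \hat\psi=\min_\pi\hat Z_\pi.$$

The quantity to bound is $\hat Z_\pi(\lambda')-\hat\psi(\lambda')$. For a given penalty, $\hat Z_\pi(\lambda')$ is within a factor $1\pm10^{-4}$ of $z(\pi)$, and $\psi(\lambda')=2$. The claim follows.

For an unknown penalty, rescale the penalty axis so that $I=[0,1]$. On $I$, the concave function $\psi$ takes values in $[1,2]$ and has maximum $2$. Each $Z_\pi$ is affine and positive there, so

$$2\min\{\lambda,1-\lambda\}\,z(\pi)\le Z_\pi(\lambda)\le2z(\pi)\qquad(\lambda\in I). \tag{21}$$

The error $\hat Z_\pi-Z_\pi$ is affine. At distance $y$ from $I$, its size is therefore at most $10^{-4}(1+2y)z(\pi)$. With (21), this gives $|\hat\psi-\psi|\le0.01$ on $[0.01,0.99]$.

Suppose the penalty domain extends to the right of $1$. Then $\psi(1)=1$. Choose $\pi$ with $Z_\pi(1)=1$. Since $Z_\pi(\lambda^\star)\ge2$, its slope is $-b$ with $b\ge1$, and $z(\pi)\le2b$. For $y\ge0.01$,

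$$\hat\psi(1+y)\le1-by+2\cdot10^{-4}(1+2y)b\le1.$$

The left side is symmetric. On $[0.01,0.99]$ we have $0.99\le\hat\psi\le2.01$, so concavity gives $\hat\psi\le2.04$ on $[-0.01,1.01]$. Thus $\max\hat\psi\le2.04$.

For $0\le y\le1$, concavity gives $\psi\ge2-y$ on $\lambda^\star+y(I-\lambda^\star)$, an interval of length $y$. Taking $y=0.02$ shows that $\max\hat\psi\ge1.97$. Hence

$$\hat I=\{\hat\psi\ge\max\hat\psi-1/2\}\subseteq[-0.01,1.01].$$

Taking $y=0.4$ shows that $\hat I$ has length at least $0.38$. Its midpoint $\lambda'$ therefore lies in $[0.18,0.82]$. By (21), $z(\pi)/3\le\hat Z_\pi(\lambda')\le3z(\pi)$. Since $0\le\hat\psi(\lambda')\le3$, the claim follows. ∎

### B.5 Regret Bounds

*Proof of Theorems 6.4 and 6.6.* Fix a run, and let $d_\ell$ be the gaps used in epoch $\ell$. We show by induction that every product policy satisfies

$$\langle\mu^\pi,d_\ell\rangle\le56\,z_\ell(\pi). \tag{22}$$

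This holds for $d_0=0$. Suppose it holds for $\ell$, and that epoch $\ell$ is completed.

At the endpoints of $I_\ell$, (21) gives $g-U_\pi\le2z_\ell(\pi)$. Summing (3) over arms then gives $|\hat U_\pi-U_\pi|\le59\kappa z_\ell(\pi)$. So Lemma 6.5 applies to $\langle\hat\mu^\pi,d_{\ell+1}\rangle=\hat g(\lambda')-\hat U_\pi(\lambda')$.

By (2) and (22), each of $\langle\hat\mu^\pi,d_{\ell+1}\rangle$ and $\langle\mu^\pi,d_{\ell+1}\rangle$ is at most twice the other plus $114\kappa z_\ell(\pi)$. Therefore

$$\langle\mu^\pi,d_{\ell+1}\rangle\le7z_\ell(\pi),\qquad z_\ell(\pi)\lesssim\beta_\ell+\langle\mu^\pi,d_{\ell+1}\rangle. \tag{23}$$

Let $\lambda''$ be the average of $\lambda^\star$ and the midpoint of $I_\ell$. Since $\beta_{\ell+1}\ge\beta_\ell/2$, convexity gives $\lambda''\in I_{\ell+1}$. Applying (21) in both epochs,

$$z_\ell(\pi)/2\le g^\star+2\beta_\ell-U_\pi(\lambda'')\le2z_{\ell+1}(\pi)+2\beta_{\ell+1}\le4z_{\ell+1}(\pi).$$

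For a given penalty, the inequalities obtained from (21) are immediate. Together with (23), this proves (22) for $\ell+1$.

In an epoch $\ell\ge1$, (21) and (23) bound the regret of $\pi$ by

$$2z_{\ell-1}(\pi)\lesssim\beta_\ell+\langle\mu^\pi,d_\ell\rangle.$$

Every design that is run has cost at most $7$, even in an epoch ended by a failed test. So each episode has conditional mean regret $O(\beta_\ell)$. By (G3), the epoch has regret $O(m_\ell\beta_\ell)$. Epoch $0$ has regret at most $4NL^2m_0$.

Suppose the run occupies $T'$ of the first $T$ episodes. Every epoch $\ell\ge1$ that has begun has $m_\ell\le T'$. Summing the geometric series bounds the regret of the run by

$$CNJ^2\rho\sqrt{T'\log(N\Gamma\log(2T)/\delta)}+4NL^2m_0.$$

By Lemma 6.3(a), every guess is at least $\epsilon/2$. There are thus $O(\log\Gamma)$ runs, and in each one $\rho$ and $\Gamma$ are at most twice their true values. Cauchy–Schwarz over the runs gives (4). ∎

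*Proof of Corollary 6.7.* The threshold design has cost at most $1$. It satisfies $\nu^p(x)+\nu_0\gtrsim\underline\nu\,2^{-j(x)}/J$; for $j(x)>J$, this follows from $2^J\nu_0\ge H\ge\underline\nu$. Cauchy–Schwarz and (9) give

$$\mathcal E(\pi,p)^2\lesssim JL(1+c_\pi)/\underline\nu.$$

By Lemma 6.1, (18) holds with $\rho_1$. The remaining arguments use only (18), the cost bound, and $\rho_1\ge L/\sqrt H$. ∎

### B.6 Lower Bounds

*Proof of Theorem 7.1.* Use $K$ hard arms and $N-K$ arms whose next state is uniform regardless of the action. Two states are named *good* and *bad*, and

$$R(s,a)=\tfrac12\,1\{s=\text{good}\}+\tfrac12a.$$

At $\lambda=1/2$, the reward for pulling cancels. In our hard arms, the good state is reached with positive probability, and the action there has no effect. By choosing the irrelevant actions, we obtain optimal policies with fewer than $KL$ discounted pulls, and others with more than $(N-K)L\ge KL$. So $g$ has subgradients of both signs at $1/2$, which is its unique minimizer. The regret is the sum of the arms' regrets.

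**A testing bound.** A hard arm has $k\ge2$ *coins*. Tossing a coin moves the arm to good or bad. Under the null model, all coins are fair. Under alternative $j$, coin $j$ gives good with probability $1/2+\eta$. Suppose that:

- under the null, any policy produces at most $A$ observed tosses per episode in expectation;
- each policy has scores $y_j\ge0$ that sum to $1$ and do not depend on this arm's alternative;
- under alternative $j$, the arm's regret in an episode is at least $B\eta(1-y_j)$.

For $T\ge k/A$, take $\eta=\frac18\sqrt{k/(AT)}$. Draw the arms' alternatives independently and uniformly, and condition on all but one arm. A toss of coin $j$ contributes at most $4\eta^2$ to the relative entropy of the null with respect to alternative $j$. By the chain rule, the relative entropy of all observations, averaged over $j$, is at most $4\eta^2AT/k=1/16$.

Pinsker's inequality then bounds the average score of the true alternative by $1/k+\sqrt{1/32}\le3/4$. Summing over the hard arms, some instance has

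$$\mathbb E\,\mathrm{Reg}_{\lambda^\star}(T)\gtrsim KB\sqrt{kT/A}. \tag{24}$$

**Part (i): a tree.** Let $D$ be the largest integer with $2^{D+1}+1\le S$. Use a binary tree of depth $D$, started at its root, with one coin at each of its $k=2^D\ge S/4$ leaves. Put $q=(D+1)/L$ and $\theta=4S\epsilon$, so that $\theta(D+1)\le1/2$.

At each step, the arm stays in place with probability $1-q$. Otherwise it *updates*. An update is a jump to a uniform state with probability $\theta$. In any other update, an internal node moves to the child selected by the action, a leaf tosses its coin, and every other state stays in place.

By any time $h\ge H\ge L$, an update has occurred with probability greater than $1/2$. The last update is a jump to a specified state with probability $4\epsilon$. So Assumption 4.1 holds. There is at most one toss per start or jump, so we may take $A=1+q\theta H$.

Let $b=\gamma q(1-\theta)/(1-\gamma+\gamma q)$. Then $b^{D+1}\ge e^{-2}/2$. The Bellman equation gives

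$$V^\star(\text{good})-V^\star(\text{bad})=\frac{1/2}{1-\gamma+\gamma q\theta}\ge\frac L3.$$

The favored leaf therefore exceeds every other leaf in value by at least $b\eta L/3$.

Stop at the first jump or the first arrival at a leaf. The law of this time, whether it is a jump, and the destination of the jump do not depend on the policy. Define $b^Dy_j$ as the discounted probability of arriving at leaf $j$ without a jump. These scores sum to $1$ and are determined before any toss.

Compare with steering to the favored leaf and acting optimally after the stopping time. The regret is at least $b^{D+1}\eta L(1-y_j)/3$, so $B\gtrsim L$. By (24), the total regret is at least a constant times

$$KL\sqrt{\frac{ST}{1+4(D+1)S\epsilon H/L}}\gtrsim K\rho_{\rm obs}\sqrt{\frac T{\log S}}.$$

**Part (ii): a delayed decision.** First assume $H\le L\Lambda$. Then $H\le1/\epsilon$ and $W\le1+L\Lambda/\sqrt S$. Put $w_0=\lceil C'\Lambda W\rceil$ for a large absolute constant $C'$. For large $C$, the hypotheses give $24w_0\Lambda\le L$.

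The arm consists of a timer, a hub, a delay line of $\Lambda$ states, a decision state, and the good and bad states. Unused states return to the hub in one step.

*The timer.* If $H\le4w_0$, omit the timer, start at the hub, and put $w=H-1$. Otherwise put

$$w=w_0,\qquad M=H-2w-1,\qquad n=\min\{M,\ S-\Lambda-4\}.$$

Start at the first of $n$ timer states. Each advances with probability $n/M$ and otherwise stays in place. The last one leads to the hub.

The hub's arrival time $\tau$ has mean $H-2w$, and it is deterministic if $n=M$. Otherwise $n\ge S/2$ and $M-n\le H-S$. In that case $\tau-1$ is a sum of geometric variables, each of mean $M/n\le2W$, with total variance $M(M-n)/n\le2W^2$. Bernstein's inequality for subexponential variables gives, for large $C'$,

$$\Pr(H-3w\le\tau\le H-w)\ge1-2^{-\Lambda}. \tag{25}$$

This also holds when there is no timer.

*Other transitions.* Any probability not assigned below is a self-loop.

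- Each line state advances with probability $1/(6w)$. The last leads to the decision state.
- Under action $a$, the decision state tosses coin $a$ with probability $1/L$. Thus $k=2$.
- Good and bad each return to the hub with probability $1/L$.
- The hub moves to each line state, and to the decision state, with probability $4\epsilon/w$. It moves to each remaining state with probability $4\epsilon$. It also enters the first line state with an additional probability $1/(20L)$.

If good and bad are merged, this chain depends on neither the actions nor the coins.

*Ergodicity.* An excursion from the hub through the line has mean duration at most $6w\Lambda+2L\le3L$. Every excursion has mean duration at most $3L\Lambda$. Sum over the last departure time. At any time after $\tau$, the probability of being away from the hub is then at most

$$\frac{3L}{20L}+4S\epsilon\cdot3L\Lambda\le\frac14.$$

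By (25), the hub has probability at least $1/2$ at every time from $H-w$ onward. For $h\ge H$, each state fed at rate $4\epsilon$ thus has probability at least $2\epsilon$. Each line state and the decision state has probability at least

$$w\cdot\frac12\cdot\frac{4\epsilon}w\Big(1-\frac1{6w}\Big)^w>\epsilon.$$

So Assumption 4.1 holds.

*Information.* Suppose $\tau\ge H-3w$. The decision state can be reached by time $H$ in two ways. One uses a transition of probability $4\epsilon/w$, which happens with probability at most $12(\Lambda+1)\epsilon$. The other crosses the whole line with every stage lasting at most $3w$ steps, which has probability at most $2^{-\Lambda}$.

Including the failure of (25), the expected number of observed visits to the decision state is at most

$$3w\big(12(\Lambda+1)\epsilon+2^{-\Lambda}\big)+H2^{-\Lambda}\lesssim\epsilon\Lambda^2W.$$

So we may take $A$ to be a large constant times $\epsilon\Lambda^2W/L$.

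*Regret.* We have $V^\star(\text{good})-V^\star(\text{bad})=1/(2(1-\gamma^2))\ge L/4$. So the wrong action at the decision state has gap at least $\eta/8$.

From the hub, the decision state is reached in expected time at most $26L$. Indeed, in expectation there are at most $20L$ hub steps, at most $5L$ steps in other excursions, and at most $L$ steps in the line. By (25) and Jensen's inequality, the first sojourn in the decision state has expected discounted length $\gtrsim\gamma^HL$.

Let $y_a$ be the share of this expected length in which action $a$ is used. It is determined before any toss outcome. Hence $B\gtrsim\gamma^HL$, and (24) gives

$$\mathbb E\,\mathrm{Reg}_{\lambda^\star}(T)\gtrsim K\rho_{\rm hid}\sqrt T/\Lambda. \tag{26}$$

**Combining the instances.** The hypotheses of (ii) imply those of (i) whenever $H\ge L$.

- If $H\le L$, then $\gamma^H\ge1/4$ and $W\le H$. So $\rho_{\rm obs}\le4\rho_{\rm hid}$, and (26) suffices.
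- If $L<H\le L\Lambda$, take the larger of (i) and (26).
- If $H>L\Lambda$, then $H\gamma^{2H}\le Le^{-\Lambda}\le\epsilon/L$. So $\rho_{\rm hid}^2\le L^2/H\le\rho_{\rm obs}^2$, and (i) suffices. ∎
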